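\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Pe}{P_{\mathrm{e}}}
\newcommand{\Ji}{J_{\mathrm{i}}}
\newcommand{\Jb}{J_{\mathrm{b}}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{Sharp Asymptotics of Block Codes over\\ Finite-State Additive-Noise Channels\\ in the Rare-Transition Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a delay constraint, a codeword may last only a few coherence times of the channel.
The rare-transition regime models this situation by keeping the expected number of state changes bounded as the block length $N$ grows.
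Hamidi-Sepehr, Chamberland and Pfister gave an approximate upper bound on the probability of decoding failure in this regime when the receiver knows the states, and they conjectured that performance is similar when it does not.
This article determines the failure probability of random codes and of optimal codes to within $O(1/N)$, for both receivers.
The channel has additive noise driven by an irreducible Markov chain, with strictly positive noise laws of distinct capacities, and the rate lies strictly between two consecutive state capacities.
The conjecture holds in this setting, and the loss is identified.
The logarithm of the maximal code size exceeds $N$ times the outage capacity by $\frac12\ln N+O(1)$ with state information, and by $(1-\bar K)\ln N+O(1)$ without it, where $\bar K$ is the mean number of transitions of a state path at the outage threshold.
Under a non-lattice condition, the failure probability of random codes is found to within $o(1/N)$ for every pair of boundary states, and the maximal code size is asymptotically located within $0.84$ bits.
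\end{abstract}

\section{Introduction}

Real-time traffic limits the duration of a codeword, often to a few coherence times of the wireless channel.
The quality of the channel then neither averages out nor stays fixed during a block.
Furthermore, the state in which one block ends affects the fate of the next, so that a queueing analysis needs the probability of decoding failure jointly with the states at the two ends of the block.

Hamidi-Sepehr, Chamberland and Pfister~\cite{HCP} study these probabilities in the rare-transition regime, where the $N$ channel states of a block are samples of a continuous-time Markov chain on the unit interval.
Their main result~\cite[Prop.~4]{HCP} is an approximate upper bound for random codes when the receiver knows the states.
It averages Gallager's exponential bound~\cite{Gallager} over the occupation times of the chain.
It comes with no estimate of its accuracy and no converse.
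In their conclusion, these authors conjecture that a receiver without state information could estimate the states and perform similarly.

Finer results are available for neighboring models.
The dispersion of the Gilbert-Elliott channel with a fixed transition matrix is found in~\cite{PPV11}, and mixtures of memoryless channels are treated in~\cite{PPV11,YHN}.
Tomamichel and Tan~\cite{TT} give first- and second-order formulas for an arbitrary state process known at both terminals.
Their Theorem~1 and Remark~1 already identify the first-order limit of the present problem, an outage probability, when the receiver knows the states.
Yang, Durisi, Koch and Polyanskiy~\cite{YDKP} show that a smooth fading distribution makes the dispersion of a quasi-static channel vanish, leaving a remainder $O(\ln N)$ in the logarithm of the code size.
Our averaging argument refines that idea.
For memoryless channels, Moulin~\cite{Moulin} brackets the constant term within a few nats.
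On the Gaussian channel, random codes lose exactly Euler's constant relative to the packing bound; see Taricco~\cite{Taricco} and the work cited there.
The same constant arises here, through the same integral.

The cost of unknown transitions has been studied in source coding.
Merhav~\cite{Merhav} shows that each change point of a piecewise stationary source adds $\ln N$ to the redundancy.
The entropy rate of hidden Markov chains with rare transitions is estimated in~\cite{NOW,PQ}, where Peres and Quas use the fact that the observations leave only a bounded entropy in the location of a transition.
These results concern averages.
A failure probability depends instead on the distribution of the log-likelihood near one threshold, and we need that distribution to within $o(1/N)$.

In this article, we consider additive noise with strictly positive laws of distinct capacities, driven by an irreducible chain.
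This includes the Gilbert-Elliott type channels of~\cite{HCP} with nonzero crossover probabilities and any number of states.
For a rate $R$ strictly between two consecutive state capacities, Theorem~\ref{thm:main} replaces the approximate bound of~\cite{HCP} with an expansion that keeps the boundary states, applies with or without state information, and is matched by a converse to within $O(1/N)$.
The bound of~\cite{HCP} turns out to be valid for large $N$, but too large by at least a multiple of $N^{-1/2}$.
If $\epsilon$ is the outage probability at such a rate, the maximal code size satisfies
\begin{equation*}
\ln M^*(N,\epsilon)=NR+O(1)+
\begin{cases}
\frac12\ln N & \text{with state information,}\\
(1-\bar K)\ln N & \text{without it.}
\end{cases}
\end{equation*}
Here $\bar K>1$ is the expected number of transitions, given that the time average of the state capacity equals $R$.
Under a non-lattice condition, which holds for almost all crossover probabilities, we obtain the constant term exactly for random codes and to within Euler's constant for optimal codes.
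When the outage capacity equals a positive state capacity, the behavior is different; this case is the subject of Proposition~\ref{prop:atom}.

\section{Modeling and Spectrum Bounds}
\label{sec:model}

Let $\X(t)$, $0\le t\le1$, be a right-continuous Markov chain on $\{1,\ldots,\mathcal S\}$, $\mathcal S\ge2$, with generator $\mathbf Q=(Q_{ij})$ and arbitrary initial law $P_{S_0}$.
We call $\X$ the path, and we put $Q_{\max}=\max_i|Q_{ii}|$.
The channel states are $S_n=\X(n/N)$, so their transition matrix is $\mathbf P_N=\exp(\mathbf Q/N)$.
Inputs and outputs belong to an abelian group $\mathcal A$ with $q$ elements, and
\begin{equation*}
Y_n=X_n+Z_n,\qquad n=0,\ldots,N-1 .
\end{equation*}
Given the path, the noise symbols are independent and $Z_n$ has law $p_{S_n}$.
The path and the noise are independent of the message and the code.
Boldface letters denote sequences indexed by $0,\ldots,N-1$.

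Let $\imath_s(z)=\ln(q\,p_s(z))$.
Its mean, variance and third central moment under $p_s$ are denoted by $C_s$, $V_s$ and $T_s$.
Thus $C_s$ is the capacity of state $s$, in nats.
The following assumption is in force throughout.

\begin{assumption}
The generator $\mathbf Q$ is irreducible, every $p_s$ is strictly positive, and $C_1>\cdots>C_{\mathcal S}$.
\end{assumption}

In particular, $V_s>0$ whenever $C_s>0$.
An \emph{informed} receiver observes the output and the states.
A \emph{blind} receiver observes only the output.
Both know the statistics of the channel.

A \emph{boundary event} $B$ is an event of positive probability determined by $(S_0,S_N)$.
For $M$ equiprobable messages, $\Pe(B)$ is the probability that $B$ occurs and decoding fails, when the codewords are independent and uniform on $\mathcal A^N$ and the decoder is maximum-likelihood.
Ties may be broken in any way, or counted as failures.
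The minimum of the same probability over all encoders and decoders is $\Pe^*(B)$.
For $B=\{S_0=i,S_N=j\}$, the ratio $\Pe(B)/P_{S_0}(i)$ is the quantity $P_{\mathrm e,S_N|S_0}(j|i)$ of~\cite{HCP}.
We drop $B$ from all notation when it is the sure event.

Our first result converts information about the distribution of the log-likelihood into failure probabilities.
It applies to any sequence of additive channels whose noise $\mathbf Z$ has a strictly positive law $P$ on $\mathcal A^N$.
Its converse part is the meta-converse of~\cite{PPV10} with a uniform output law.

\begin{proposition}\label{prop:spectrum}
Let $J=\ln(q^NP(\mathbf Z))$ and $G_B(x)=\Pr(J\le x,B)$, where $(\mathbf Z,\ind_B)$ is independent of the message and the code.
Let $M\to\infty$ and $0<\lambda\to0$, and put $x_0=\ln(M\lambda)$ and $\ell=\ln(1/\lambda)$.
\begin{enumerate}
\item[(a)] If $G(x+1)-G(x)\le c\lambda$ whenever $|x-x_0|\le5\ell$, then $\Pe(B)$ and $\Pe^*(B)$ both equal $G_B(x_0)+O(\lambda)$.
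The implied constant depends only on $c$.
\item[(b)] Suppose also that, for a constant $\beta$ and every fixed real $t$,
\begin{equation*}
G(x_0+t)-G(x_0)=\lambda t+o(\lambda),\qquad
G_B(x_0+t)-G_B(x_0)=\beta\lambda t+o(\lambda).
\end{equation*}
Then $\Pe(B)=G_B(x_0)+\gamma\beta\lambda+o(\lambda)$ and $\Pe^*\ge G(x_0)-o(\lambda)$, where $\gamma=0.5772\ldots$ is Euler's constant.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Let $\mathcal D$ be the event of correct decoding.
Weighting by $e^{-J}$ makes the noise uniform, and hence makes the output independent of the message.
Every code therefore satisfies
\begin{equation}\label{eq:converse}
\E\big[\ind_{\mathcal D}e^{-J}\big]\le\frac1M,
\qquad\text{so that}\qquad
\Pr(\mathcal D,\,J\le x)\le\frac{e^x}{M}.
\end{equation}
Taking $x=x_0$ gives $\Pe^*(B)\ge G_B(x_0)-\lambda$.

The fraction of sequences $\mathbf z$ with $\ln(q^NP(\mathbf z))>x$ is
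\begin{equation}\label{eq:Gamma}
\Gamma(x)=\E\big[e^{-J}\ind_{\{J>x\}}\big]
=e^{-x}\int_0^\infty e^{-u}\big(G(x+u)-G(x)\big)\,du\le e^{-x}.
\end{equation}
For a random code, the differences between $\mathbf Y$ and the $M-1$ wrong codewords are independent and uniform, given the noise, $\ind_B$ and the transmitted codeword.
Hence, for every $t'>0$,
\begin{equation}\label{eq:sandwich}
1-(1-\Gamma(J))^{M-1}\le\Pr(\mathcal D^c\mid\mathbf Z,\ind_B)
\le1-(1-\Gamma(J-t'))^{M-1}\le M\Gamma(J-t').
\end{equation}
Splitting the integral in \eqref{eq:Gamma} at $u=2\ell$ shows that $M\Gamma(x_0+t)=O(e^{-t})$ for $-1\le t\le2\ell$.
We take $t'=1$, sum over unit intervals of values of $J$ up to $x_0+2\ell$, and use the monotonicity of $\Gamma$ beyond that point.
This gives
\begin{equation}\label{eq:uppertail}
\Pr(\mathcal D^c,\,J>x_0+L)=O(\lambda e^{-L}+\lambda^2)=O(\lambda e^{-L}),\qquad0\le L\le\ell .
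\end{equation}
The case $L=0$ completes the proof of (a).

Under the hypotheses of (b), dominated convergence in \eqref{eq:Gamma} gives $M\Gamma(x_0+t)\to e^{-t}$.
The convergence is locally uniform, by monotonicity.
Fix $L$.
Since $t'$ is arbitrary in \eqref{eq:sandwich}, the conditional failure probability at $J=x_0+t$ is $1-\exp(-e^{-t})+o(1)$, uniformly for $|t|\le L$.
On this interval, the measure $\lambda^{-1}dG_B(x_0+t)$ converges weakly to $\beta\,dt$.
The two tails are bounded by \eqref{eq:converse} and \eqref{eq:uppertail}, so
\begin{equation*}
\frac{\Pe(B)-G_B(x_0)}{\lambda}
=\beta\int_{-L}^{L}\big(1-\exp(-e^{-t})-\ind_{\{t\le0\}}\big)\,dt+O(e^{-L})+o(1).
\end{equation*}
As $L\to\infty$, the integral tends to the mean $\gamma$ of the Gumbel law.
Finally, $\ind_{\mathcal D^c}\ge\min\{1,e^{x_0-J}\}-\ind_{\mathcal D}e^{x_0-J}$ for every code.
By \eqref{eq:converse} and Fatou's lemma,
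\begin{equation*}
\Pe^*\ge\int_0^\infty e^{-t}G(x_0+t)\,dt-\lambda\ge G(x_0)-o(\lambda),
\end{equation*}
as claimed.
\end{IEEEproof}

We will apply this proposition to two log-likelihoods,
\begin{equation*}
\Ji=\sum_{n=0}^{N-1}\imath_{S_n}(Z_n),
\qquad
\Jb=\ln\big(q^NP_{\mathbf Z}(\mathbf Z)\big).
\end{equation*}
The first governs the informed receiver, conditionally on the path.
The second, in which $P_{\mathbf Z}$ is the unconditional law of the noise, governs the blind receiver.

\section{The Rare-Transition Regime}
\label{sec:rare}

A path is described by its number of jumps $K$, its successive states $\sigma_0,\ldots,\sigma_K$, and its sojourn times $t_0,\ldots,t_K$, which sum to one.
The jump times are $\tau_m=t_0+\cdots+t_{m-1}$.
For each list of states, the law of the path has density
\begin{equation}\label{eq:density}
\mathfrak p=P_{S_0}(\sigma_0)\prod_{m=1}^KQ_{\sigma_{m-1}\sigma_m}\;
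\exp\Big(\sum_{m=0}^KQ_{\sigma_m\sigma_m}t_m\Big)
\end{equation}
with respect to $dt_0\cdots dt_{K-1}$.
Only paths with $\mathfrak p>0$ are considered.
This formula underlies the classical work on occupation times; see~\cite{Pedler} for two states, and~\cite{Pemmasani} for recent local limit theorems and further references.

Let $\bar C=\int_0^1C_{\X(t)}dt$, and define $\bar V$ and $\bar T$ likewise.
The outage function is
\begin{equation*}
F_B(r)=\Pr(\bar C\le r,\,B).
\end{equation*}
Exactly $n_m=\lceil N\tau_m\rceil$ slots precede the $m$th jump.
Consequently,
\begin{equation}\label{eq:rounding}
\sum_{n=0}^{N-1}C_{S_n}=N\bar C+D_0,\qquad
D_0=\sum_{m=1}^K(C_{\sigma_{m-1}}-C_{\sigma_m})(n_m-N\tau_m),
\end{equation}
and analogous identities hold for $V_s$ and $T_s$.

Put $w=\lceil\ln^3N\rceil$.
A path is \emph{sparse} if $K\le\ln N$ and every sojourn time is at least $4w/N$.
The set of sparse paths is denoted by $\mathcal G$.
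Below, $N$ is large, and $c$ is a positive constant that may change from line to line but depends on neither $N$ nor the path.
The notation $\tO(\cdot)$ hides a fixed power of $\ln N$.

\subsection{The Likelihood without State Information}

We begin with a coarse comparison of the two log-likelihoods.

\begin{lemma}\label{lem:coarse}
Outside an event of probability $O(N^{-2})$,
\begin{equation*}
K\le\ln N,\qquad|\Ji-N\bar C|\le\tfrac12\sqrt N\ln N,\qquad|\Jb-\Ji|\le c\ln^2N .
\end{equation*}
\end{lemma}

\begin{IEEEproof}
The variable $K$ is stochastically dominated by a Poisson variable of mean $Q_{\max}$, which gives the first bound.
The second follows from \eqref{eq:rounding} and Hoeffding's inequality, given the path.
Since $\E[e^{\Jb-\Ji}\mid\X]=1$, we have $\Pr(\Jb-\Ji>2\ln N)\le N^{-2}$.
In the other direction, $\Jb-\Ji\ge\ln P_{\mathbf S}(\mathbf S)$.
The diagonal entries of $\mathbf P_N$ are at least $e^{-Q_{\max}/N}$, and irreducibility makes the other entries at least $N^{-\mathcal S}$.
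Thus $\ln P_{\mathbf S}(\mathbf S)\ge-c\ln^2N$ when $K\le\ln N$.
\end{IEEEproof}

A precise comparison involves the uncertainty that the noise leaves about the location of a jump.
For $i\ne j$, take independent symbols with law $p_i$ at times $n<0$ and law $p_j$ at times $n\ge0$.
The likelihood ratios for displacing this change point are $\mathcal L(0)=1$ and
\begin{equation*}
\mathcal L(u)=\prod_{n=0}^{u-1}\frac{p_i(Z_n)}{p_j(Z_n)},\qquad
\mathcal L(-u)=\prod_{n=-u}^{-1}\frac{p_j(Z_n)}{p_i(Z_n)},\qquad u\ge1 .
\end{equation*}
We define the equivocation of a jump, and that of a path, by
\begin{equation*}
h_{ij}=\E\Big[\ln\sum_{u\in\mathbb Z}\mathcal L(u)\Big],\qquad
H=\sum_{m=1}^Kh_{\sigma_{m-1}\sigma_m}.
\end{equation*}
Fix $\alpha=9/10$ and let $\varrho=\max_{i\ne j}\sum_zp_i(z)^{1-\alpha}p_j(z)^\alpha$.
The laws $p_s$ are distinct, so $\varrho<1$.
Moreover, $\E[\mathcal L(u)^\alpha]\le\varrho^{|u|}$.
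The subadditivity of $x^\alpha$ and the inequality $\ln(1+x)\le x^\alpha/\alpha$ give, for all integers $l\ge0$,
\begin{equation}\label{eq:truncate}
0\le h_{ij}-\E\Big[\ln\sum_{|u|\le l}\mathcal L(u)\Big]\le c\varrho^l .
\end{equation}
In particular, $h_{ij}$ is finite.
For a sparse path, let $\Lambda_m\ge1$ be the sum $\sum_{|u|\le w}\mathcal L(u)$ formed at the $m$th jump, with slot $n_m$ as origin.
It depends on the noise only through the \emph{window} of slots $n_m-w,\ldots,n_m+w-1$.
The $K$ windows are disjoint.

\begin{proposition}\label{prop:likelihood}
Given a sparse path, with conditional probability at least $1-e^{c(K+1)}N^{-7/10}$,
\begin{equation*}
\Jb=\Ji-K\ln N+\ln\mathfrak p+\sum_{m=1}^K\ln\Lambda_m+O(N^{-1/10}).
\end{equation*}
\end{proposition}

\begin{IEEEproof}
The sampled state sequence $\mathbf s$ has $K$ changes, and all its runs have length at least $4w$.
Call $\mathbf s'$ a \emph{shift} if it is obtained by displacing each change of $\mathbf s$ by at most $w$ slots.
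We have $[\mathbf P_N]_{ii}=\exp(Q_{ii}/N+O(N^{-2}))$ and $[\mathbf P_N]_{ij}=Q_{ij}/N+O(N^{-2})$ for $i\neq j$.
Hence every shift, including $\mathbf s$, has probability $\mathfrak pN^{-K}(1+\tO(1/N))$.
The likelihood ratios of the shifts sum to $\prod_m\Lambda_m$.
Therefore
\begin{equation}\label{eq:split}
e^{\Jb-\Ji}=\mathfrak pN^{-K}\big(1+\tO(1/N)\big)\Big(\prod_{m=1}^K\Lambda_m+\Theta\Big),
\qquad
\Theta=\sum_{\mathbf s'\text{ not a shift}}
\frac{P_{\mathbf S}(\mathbf s')P_{\mathbf Z|\mathbf S}(\mathbf Z|\mathbf s')}
{P_{\mathbf S}(\mathbf s)P_{\mathbf Z|\mathbf S}(\mathbf Z|\mathbf s)} .
\end{equation}
It remains to bound $\Theta$.
If $\mathbf s'$ has $K'$ changes, then $P_{\mathbf S}(\mathbf s')\le(Q_{\max}/N)^{K'}$, while $P_{\mathbf S}(\mathbf s)\ge e^{-c(K+1)}(Q_{\max}/N)^K$.
With $\vartheta=(Q_{\max}/N)^\alpha$ and $d_{\mathrm H}$ the Hamming distance, subadditivity yields
\begin{equation}\label{eq:moment}
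\E[\Theta^\alpha\mid\X]\le e^{c(K+1)}\sum_{\mathbf s'\text{ not a shift}}
\vartheta^{K'-K}\varrho^{d_{\mathrm H}(\mathbf s,\mathbf s')} .
\end{equation}

We estimate this sum as one does for a polymer model in statistical mechanics.
A \emph{defect} is an interval of slots, together with a labeling by states that differs from $\mathbf s$ in each of these slots.
Consider the pairs of adjacent slots that meet the interval.
Let $d$ be the number of changes of $\mathbf s$ across these pairs, and let $d'$ be the same number after the interval is relabeled.
A defect of length $l$ receives the weight $\vartheta^{d'-d}\varrho^l$.

The maximal intervals on which $\mathbf s'$ differs from $\mathbf s$ form a set of defects that determines $\mathbf s'$.
No pair of adjacent slots meets two of them, so the summand in \eqref{eq:moment} is the product of their weights.
Call a defect \emph{harmless} if it merely displaces one change by at most $w$ slots.
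The harmless defects have total weight $W_0\le2K\varrho/(1-\varrho)$.
Let $W_1$ be the total weight of all other defects.
A sequence that is not a shift contains at least one of the latter.
Hence the sum in \eqref{eq:moment} is at most $W_1e^{W_0+W_1}$.

An interval of length $l$ has at most $\binom{l+1}{d'}\mathcal S^{d'+1}$ labelings with a given value of $d'$.
Also, $\varrho(1+\mathcal S\vartheta)\le\sqrt\varrho$ for large $N$.
For $k\in\{0,1,2\}$, the labelings of one interval with $d'\ge k$ thus satisfy
\begin{equation*}
\sum\vartheta^{d'}\varrho^l
\le\mathcal S\big((l+1)\mathcal S\vartheta\big)^k(1+\mathcal S\vartheta)^{l+1}\varrho^l
\le c\,l^2\vartheta^k\varrho^{l/2}.
\end{equation*}
Sparseness forces $d\le1$ when $l\le w$, so $W_1$ has four parts.
\begin{itemize}
\item If $l>w$, we use $d\le K\le\ln N$.
These defects contribute at most $cN\vartheta^{-K}\varrho^{w/2}=O(1/N)$.
\item If $l\le w$, $d=0$ and the interval contains neither end of the block, then $d'\ge2$.
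These defects contribute $O(N\vartheta^2)$.
\item If $l\le w$, $d=0$ and the interval contains an end of the block, then $d'\ge1$.
There are two such intervals of each length, and they contribute $O(\vartheta)$.
\item If $l\le w$ and $d=1$, the interval has two neighboring slots, which carry different states.
Then $d'\ge1$, with equality only for a harmless defect.
There are at most $K(l+1)$ such intervals of length $l$, so the labelings with $d'\ge2$ contribute $O(K\vartheta)$.
\end{itemize}
Altogether, $W_1=O(N^{1-2\alpha})$ and $\E[\Theta^\alpha\mid\X]\le e^{c(K+1)}N^{-4/5}$.
By Markov's inequality, $\Theta>N^{-1/10}$ has conditional probability at most $e^{c(K+1)}N^{-7/10}$.
Since $\prod_m\Lambda_m\ge1$, the result follows from \eqref{eq:split}.
\end{IEEEproof}

The exponent $\alpha$ was chosen close to one so that the exceptional probability decays faster than $N^{-1/2}$.
This suffices because only a set of paths of probability $\tO(N^{-1/2})$ lies near the outage threshold.

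\subsection{Paths near the Outage Threshold}

\begin{definition}
A rate $R$ is \emph{regular} if $C_{\mathcal S}<R<C_1$ and $R\ne C_s$ for all $s$.
State $s$ is then \emph{high} if $C_s>R$, and \emph{low} otherwise.
The \emph{non-lattice condition} holds at $R$ if, for every high state $i$ and low state $j$, the variable $\imath_i(Z)+\imath_j(Z')$ is not supported on an arithmetic progression, where $Z\sim p_i$ and $Z'\sim p_j$ are independent.
\end{definition}

For binary symmetric states with crossover probabilities $\varepsilon_s<1/2$, the condition says that the ratio of $\ln\frac{1-\varepsilon_i}{\varepsilon_i}$ to $\ln\frac{1-\varepsilon_j}{\varepsilon_j}$ is irrational for each such pair.

Fix a regular rate $R$, and put $\delta=\frac12\min_s|C_s-R|$.
We introduce coordinates for the paths with $|\bar C-R|\le\delta$.
Such a path has $k_+\ge1$ high sojourns and $k_-\ge1$ low sojourns, with $k_++k_-=K+1$.
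If $\theta$ is its total time in high states, the two lists of sojourn times are $\theta\mathbf a^+$ and $(1-\theta)\mathbf a^-$, where $\mathbf a^\pm$ are probability vectors.
The \emph{shape} of the path is $\omega=(\sigma_0,\ldots,\sigma_K;\mathbf a^+,\mathbf a^-)$.
Let $C_\pm$ be the averages of the state capacities under $\mathbf a^\pm$.
Then
\begin{equation}\label{eq:theta}
\bar C=\theta C_++(1-\theta)C_-,\qquad C_-\le R-2\delta,\qquad C_+\ge R+2\delta .
\end{equation}
Each shape $\omega$ and each $r\in[R-\delta,R+\delta]$ therefore determine exactly one path with $\bar C=r$.
The advantage of these coordinates is that the range of $\omega$ does not depend on $r$.
We also define the strip
\begin{equation*}
\mathcal N=\big\{|\bar C-R|\le N^{-1/2}\ln N\big\}.
\end{equation*}

\begin{lemma}\label{lem:slice}
On $\{|\bar C-R|\le\delta\}$, the law of the path has the form $\psi(\omega,r)\,\nu(d\omega)\,dr$, with the following properties.
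\begin{enumerate}
\item[(a)] For every $a$, $\int e^{aK}d\nu<\infty$.
Moreover, $0<\psi\le c$ and $|\partial_r\psi|+|\partial_r^2\psi|\le c(K+1)^2$.
\item[(b)] The quantities $\theta$, $1-\theta$ and $\bar V$ are at least $1/c$.
The sojourn times are affine in $r$, with $\sum_m|\partial_rt_m|\le c$.
For $\nu$-almost every $\omega$, $\partial_r\tau_m\ne0$ for $m=1,\ldots,K$.
\item[(c)] For every $a$, $\E[e^{aK}\ind_{\mathcal N}]=\tO(N^{-1/2})$ and $\E[e^{aK}\ind_{\mathcal N\setminus\mathcal G}]=\tO(N^{-3/2})$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Changing variables in \eqref{eq:density} gives
\begin{equation}\label{eq:psi}
\begin{split}
\nu(d\omega)&=P_{S_0}(\sigma_0)\prod_{m=1}^KQ_{\sigma_{m-1}\sigma_m}\,d\mathbf a^+d\mathbf a^-,\\
\psi(\omega,r)&=\frac{\theta^{k_+-1}(1-\theta)^{k_--1}}{C_+-C_-}\exp\Big(\sum_mQ_{\sigma_m\sigma_m}t_m\Big).
\end{split}
\end{equation}
The product of the two simplices has volume $1/((k_+-1)!\,(k_--1)!)$, so $\nu(K=k)\le(2Q_{\max})^k/(k-1)!$.
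By \eqref{eq:theta}, $\theta$ is affine in $r$ with slope at most $1/(4\delta)$, and both $\theta$ and $1-\theta$ are at least $\delta/\ln q$.
High states have $V_s>0$.
These facts prove (a) and all of (b) except its last claim.

Write $\tau_m=\theta\Sigma^++(1-\theta)\Sigma^-$, where $\Sigma^\pm$ is the sum of the coordinates of $\mathbf a^\pm$ that precede the jump.
If sojourns of one kind occur on both sides of the jump, the corresponding sum is a nonconstant affine function on its simplex, so $\Sigma^+\ne\Sigma^-$ almost everywhere.
Otherwise $\{\Sigma^+,\Sigma^-\}=\{0,1\}$.
This completes (b).

The first estimate in (c) follows from (a).
For the second, note that $\ind_{\{K>\ln N\}}\le e^K/N$.
A sojourn shorter than $4w/N$ requires a coordinate of $\mathbf a^+$ or $\mathbf a^-$ below $cw/N$.
This occurs on a fraction at most $c(K+1)^2w/N$ of the product of the simplices.
Integrating over the strip and using (a) proves the claim.
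\end{IEEEproof}

A boundary event is a set of shapes.
Near $R$, we may therefore define
\begin{equation*}
f_B(r)=F_B'(r)=\int_B\psi\,d\nu,\qquad
v_B(r)=\int_B\bar V\psi\,d\nu,\qquad
\langle A\rangle_B=\frac1{f_B(R)}\int_BA(\omega,R)\psi(\omega,R)\,\nu(d\omega).
\end{equation*}
Irreducibility ensures that $f_B(R)>0$, and Lemma~\ref{lem:slice} allows $v_B$ to be differentiated under the integral sign.
The bracket $\langle A\rangle_B$ is the expectation of a path functional $A$, given $B$ and $\bar C=R$.
One constant will be common to both receivers,
\begin{equation}\label{eq:zeta}
\zeta_B=\frac12\langle C_{\sigma_0}-C_{\sigma_K}\rangle_B-\frac{v_B'(R)}{2f_B(R)} .
\end{equation}
Its first term comes from sampling the path, and its second from the fluctuations of the noise.

On the strip, let
\begin{equation*}
U=\frac{\sqrt N\,(R-\bar C)}{\sqrt{\bar V}},\qquad\text{so that }|U|\le c\ln N .
\end{equation*}
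We write $\Phi$ and $\phi$ for the standard normal distribution function and density.
The symbol $\eta_N$ stands for a bounded positive sequence that tends to zero when the non-lattice condition holds; it may change from line to line.
A function $\Delta$ of the path is \emph{small} if
\begin{equation*}
|\Delta|\le cN^{-1/2}\min\{\eta_N,(1+|U|)^{-3}\}\qquad\text{on }\mathcal N\cap\mathcal G .
\end{equation*}
Any term that is uniformly $\tO(1/N)$ is small.
The next lemma gives the conditional distributions that we need, and the one after it averages such expressions over the path.

\begin{lemma}\label{lem:edgeworth}
Let $\chi\in\{0,1\}$.
For paths in $\mathcal N\cap\mathcal G$, and uniformly for $|y'|\le c\ln^2N$,
\begin{equation*}
\Pr\Big(\Ji+\chi\sum_m\ln\Lambda_m\le NR+y'\,\Big|\,\X\Big)
=\Phi(U)+\frac{\phi(U)}{\sqrt{N\bar V}}
\Big(y'-\chi H+\frac{\bar T}{6\bar V}(1-U^2)-D_0\Big)+\Delta,
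\end{equation*}
where $\Delta$ is small.
\end{lemma}
\begin{IEEEproof}
The proof is given in Section~\ref{app:edgeworth}.
\end{IEEEproof}

\begin{lemma}\label{lem:average}
Let $\Psi\in[0,1]$ be a function of the path, depending on $N$, such that
\begin{equation}\label{eq:outside}
\E\big[\,|\Psi-\ind_{\{\bar C\le R\}}|\,\ind_{\mathcal N^c}\big]=O(N^{-2}).
\end{equation}
Suppose that, on $\mathcal N\cap\mathcal G$,
\begin{equation}\label{eq:inside}
\Psi=\Phi(U)+\frac{\phi(U)}{\sqrt{N\bar V}}\big(A_N+\tilde A(1-U^2)-D_0\big)
+\Delta+O\big(e^{cK}N^{-3/5}\big).
\end{equation}
Here $\Delta$ is small, and the functions $A_N$ and $\tilde A$ of $(\omega,r)$ satisfy $|A_N|+|\partial_rA_N|\le c(K+1)\ln N$ and $|\tilde A|+|\partial_r\tilde A|\le c$.
Then
\begin{equation}\label{eq:average}
\E[\Psi\ind_B]=F_B(R)+\frac{f_B(R)}N\big(\langle A_N\rangle_B-\zeta_B\big)+O\Big(\frac{\eta_N}N\Big).
\end{equation}
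The remainder is uniform over families that satisfy the hypotheses uniformly.
If \eqref{eq:inside} holds with $\ge$ in place of equality, then so does \eqref{eq:average}.
\end{lemma}
\begin{IEEEproof}
The proof is given in Section~\ref{app:average}.
\end{IEEEproof}

\section{Asymptotic Probability of Decoding Failure}

We can now state the main result.
For the informed receiver, define
\begin{equation}\label{eq:kappai}
\kappa_N(B)=\tfrac12\ln N+\tfrac12\big\langle\ln(2\pi e\bar V)\big\rangle_B+\zeta_B .
\end{equation}
For the blind receiver, define
\begin{equation}\label{eq:kappab}
\kappa_N(B)=\big(1-\langle K\rangle_B\big)\ln N+\langle\ln\mathfrak p+H\rangle_B-\ln f(R)+\zeta_B .
\end{equation}
In each case, only the first term depends on $N$.

\begin{theorem}\label{thm:main}
Let $R$ be a regular rate and $B$ a boundary event, and suppose that $\ln M=NR+y$ with $y=O(\ln N)$.
The following statements hold for each receiver, with the corresponding $\kappa_N(B)$.
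\begin{enumerate}
\item[(a)] Both $\Pe(B)$ and $\Pe^*(B)$ are equal to
\begin{equation*}
F_B(R)+\frac{f_B(R)}N\big(y-\kappa_N(B)\big)+O\Big(\frac1N\Big).
\end{equation*}
\item[(b)] Under the non-lattice condition,
\begin{equation*}
\Pe(B)=F_B(R)+\frac{f_B(R)}N\big(y-\kappa_N(B)+\gamma\big)+o\Big(\frac1N\Big).
\end{equation*}
\item[(c)] Under the non-lattice condition, if the receiver is informed or $B$ is the sure event, then
\begin{equation*}
\Pe^*(B)\ge F_B(R)+\frac{f_B(R)}N\big(y-\kappa_N(B)\big)-o\Big(\frac1N\Big).
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\emph{Informed receiver.}
Given the path, the channel is additive with log-likelihood $\Ji$.
Let $\Psi$ be the conditional failure probability of the random code, and let $\Psi^*\le\Psi$ be that of the best code for this path.
Then
\begin{equation*}
\E[\Psi^*\ind_B]\le\Pe^*(B)\le\Pe(B)=\E[\Psi\ind_B].
\end{equation*}
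By \eqref{eq:converse}, any code decodes correctly with $\Ji\le\ln M-2\ln N$ with conditional probability at most $N^{-2}$.
By \eqref{eq:Gamma} and \eqref{eq:sandwich}, the random code fails with $\Ji>\ln M+2\ln N$ with conditional probability $O(N^{-2})$.
Together with Lemma~\ref{lem:coarse}, this gives \eqref{eq:outside} for both $\Psi$ and $\Psi^*$.

We claim that, on $\mathcal N\cap\mathcal G$,
\begin{equation}\label{eq:informed}
\Psi=\Phi(U)+\frac{\phi(U)}{\sqrt{N\bar V}}
\Big(y+\gamma-\frac12\ln(2\pi N\bar V)-\frac{U^2}2+\frac{\bar T}{6\bar V}(1-U^2)-D_0\Big)+\Delta
\end{equation}
with $\Delta$ small, and that $\Psi^*$ is at least an expression of the same form with $\gamma$ deleted.
The conditional distribution function of $\Ji$ is given by Lemma~\ref{lem:edgeworth} with $\chi=0$.

First take $\lambda=N^{-1/2}(1+|U|)^{-3}$.
The lemma shows that the hypothesis of Proposition~\ref{prop:spectrum}(a) holds, with a constant independent of the path.
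Here $x_0=NR+y-\frac12\ln N-3\ln(1+|U|)$.
Since $N^{-1/2}\phi(U)(1+U^2)=O(\lambda)$, both $\Psi$ and $\Psi^*$ satisfy \eqref{eq:informed}, with or without $\gamma$, with a remainder $O(\lambda)$.
This proves the claim for bounded $\eta_N$.

Under the non-lattice condition, it remains to show that the remainders are $o(N^{-1/2})$ along every sequence of paths in $\mathcal N\cap\mathcal G$ on which $U$ is bounded.
Along such a sequence, take $\lambda=\phi(U)/\sqrt{N\bar V}$, so that
\begin{equation*}
x_0=NR+y-\tfrac12\ln(2\pi N\bar V)-U^2/2 .
\end{equation*}
Lemma~\ref{lem:edgeworth} verifies the hypotheses of Proposition~\ref{prop:spectrum}(b) for the sure event, with $\beta=1$.
Its two conclusions are the required estimates for $\Psi$ and $\Psi^*$.

We now apply Lemma~\ref{lem:average} with
\begin{equation*}
A_N=y+\gamma-\tfrac12\ln(2\pi eN\bar V),\qquad\tilde A=\frac12+\frac{\bar T}{6\bar V},
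\end{equation*}
and again with $\gamma$ deleted.
The bounds on these functions follow from Lemma~\ref{lem:slice}(b).
This proves (a)--(c) for the informed receiver.

\emph{Blind receiver.}
Here we average over the path first and apply Proposition~\ref{prop:spectrum} afterwards.
For $|y'|\le c\ln N$, let $\Psi=\Pr(\Jb\le NR+y'\mid\X)$.
Lemma~\ref{lem:coarse} gives \eqref{eq:outside}.
Consider a path in $\mathcal N\cap\mathcal G$.
By Proposition~\ref{prop:likelihood}, up to an error $e^{c(K+1)}N^{-7/10}$, the value $\Psi$ lies between the two conditional probabilities of
\begin{equation*}
\Ji+\sum_m\ln\Lambda_m\le NR+y'+K\ln N-\ln\mathfrak p\pm cN^{-1/10}.
\end{equation*}
We have $|\ln\mathfrak p|\le c(K+1)$ and $|\partial_r\ln\mathfrak p|\le c$.
Lemma~\ref{lem:edgeworth} with $\chi=1$ therefore gives \eqref{eq:inside}, with
\begin{equation*}
A_N=y'+K\ln N-\ln\mathfrak p-H,\qquad\tilde A=\frac{\bar T}{6\bar V}.
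\end{equation*}
By Lemma~\ref{lem:average} and \eqref{eq:kappab}, uniformly for $|y'|\le c\ln N$,
\begin{equation*}
\Pr(\Jb\le NR+y',B)=F_B(R)+\frac{f_B(R)}N\Big(y'+\ln\frac N{f(R)}-\kappa_N(B)\Big)+O\Big(\frac{\eta_N}N\Big).
\end{equation*}
This holds for the sure event as well.
Take $\lambda=f(R)/N$ and $\beta=f_B(R)/f(R)$.
Subtracting the expansions at two values of $y'$ verifies the hypothesis of Proposition~\ref{prop:spectrum}(a), and also those of Proposition~\ref{prop:spectrum}(b) under the non-lattice condition.
The point $x_0$ corresponds to $y'=y-\ln(N/f(R))$, and $\beta\lambda=f_B(R)/N$.
Statements (a)--(c) follow.
\end{IEEEproof}

\begin{remark}
Two effects separate \eqref{eq:kappai} from \eqref{eq:kappab}.
The blind receiver pays $\ln N$ for each transition.
On the other hand, its log-likelihood is spread over a range of order $N$ instead of $\sqrt N$, which raises the gain $\ln(1/\lambda)$ from $\frac12\ln N$ to $\ln N$.
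We also note that \eqref{eq:converse} holds with output feedback, so all the lower bounds remain valid for feedback codes.
For the informed receiver, they even allow the transmitter to know the path in advance.
\end{remark}

We next compare the theorem with the approximate bound in~\cite[Prop.~4]{HCP}.
In the present notation, that bound on $\Pe(B)$ is
\begin{equation*}
\mathcal U_N(\rho)=\E\Big[\ind_B\min\big\{1,e^{-N(W(\rho)-\rho R)}\big\}\Big],\qquad
W(\rho)=\int_0^1b_{\X(t)}(\rho)\,dt,
\end{equation*}
where $b_s(\rho)=\rho\ln q-(1+\rho)\ln\sum_zp_s(z)^{1/(1+\rho)}$ is Gallager's function.

\begin{corollary}
Let $R$ be regular and $M=\lceil e^{NR}\rceil$.
For either receiver and all large $N$,
\begin{equation*}
\min_{0\le\rho\le1}\mathcal U_N(\rho)\ge\Pe(B)+\frac1{c\sqrt N}.
\end{equation*}
Moreover, $\Pe(B)$ for the blind receiver exceeds $\Pe(B)$ for the informed receiver by
\begin{equation*}
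f_B(R)\Big(\langle K\rangle_B-\frac12\Big)\frac{\ln N}N+O\Big(\frac1N\Big).
\end{equation*}
\end{corollary}

\begin{IEEEproof}
The function $b_s$ is concave, with $b_s(0)=0$, $b_s'(0)=C_s$ and $b_s''(0)=-V_s$.
On $[0,1]$, we thus have $b_s(\rho)\le\rho C_s$ for every state, and $b_s(\rho)\le\rho C_s-\rho^2/c$ for high states.
If $\bar C\le R$, the minimum inside $\mathcal U_N(\rho)$ equals one.
If $R<\bar C\le R+N^{-1/2}$, Lemma~\ref{lem:slice}(b) gives
\begin{equation*}
N(W(\rho)-\rho R)\le\rho\sqrt N-N\rho^2/c\le c/4 .
\end{equation*}
Since $f_B(R)>0$, it follows that $\mathcal U_N(\rho)\ge F_B(R)+N^{-1/2}/c$ for all $\rho$.
Both statements now follow from Theorem~\ref{thm:main}(a).
\end{IEEEproof}

The second statement is a quantitative form of the conjecture in~\cite{HCP}.

\section{Maximal Code Size}

Let $M^*(N,\epsilon)$ be the largest $M$ for which $\Pe^*\le\epsilon$.
For a regular rate, write $\bar K=\langle K\rangle$.
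Every path with $\bar C=R$ has at least one jump, and irreducibility gives positive weight to paths with more.
Hence $\bar K>1$.

\begin{theorem}\label{thm:size}
Let $R$ be regular and $\epsilon=F(R)$.
Then
\begin{equation*}
\ln M^*(N,\epsilon)=
\begin{cases}
NR+\frac12\ln N+O(1)&\text{for the informed receiver,}\\
NR+(1-\bar K)\ln N+O(1)&\text{for the blind receiver.}
\end{cases}
\end{equation*}
Under the non-lattice condition, each receiver satisfies
\begin{equation*}
NR+\kappa_N-\gamma-o(1)\le\ln M^*(N,\epsilon)\le NR+\kappa_N+o(1).
\end{equation*}
\end{theorem}

\begin{IEEEproof}
Discarding the least reliable messages shows that $\Pe^*$ is nondecreasing in $M$.
Take $M=\lceil\exp(NR+\kappa_N+t)\rceil$ with $t$ fixed, and let $N$ be large.
By Theorem~\ref{thm:main}(a), there is a $c$ such that $\Pe^*<\epsilon$ when $t<-c$, and $\Pe^*>\epsilon$ when $t>c$.
Under the non-lattice condition, parts (b) and (c) give the same inequalities for $t<-\gamma$ and $t>0$, respectively.
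\end{IEEEproof}

The width $\gamma$ of this bracket is less than $0.84$ bits.

Theorem~\ref{thm:size} leaves out the values of $\epsilon$ that fall within a jump of $F$.
The path stays in state $s$ for the whole block with probability $a_s=P_{S_0}(s)e^{Q_{ss}}$, and this produces a jump at $C_s$.
Inside such a jump, the critical path has no transitions, and state information is worth only a bounded number of nats.
The term of order $\sqrt N$ below is the one familiar from mixed channels~\cite{PPV11,YHN}.

\begin{proposition}\label{prop:atom}
Suppose that $a_s>0$ and $C_s>0$, and let $\epsilon=\Pr(\bar C<C_s)+a_s\Phi(u)$ for a real number $u$.
For both receivers,
\begin{equation*}
\ln M^*(N,\epsilon)=NC_s+u\sqrt{NV_s}+\tfrac12\ln N+O(1).
\end{equation*}
\end{proposition}

\begin{IEEEproof}
Fix a list of states with $k\ge1$ jumps.
Then $\bar C$ is affine in $\tau_1$, with slope $C_{\sigma_0}-C_{\sigma_1}\ne0$, and the other jump times range over a set of volume at most $1/(k-1)!$.
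By \eqref{eq:density}, the law of $\bar C$ on $\{K\ge1\}$ has a density bounded by $c\sum_{k\geq1}Q_{\max}^k/(k-1)!$.

Let $J$ be $\Ji$ or $\Jb$, and let $x=NC_s+O(\sqrt N)$.
By Lemma~\ref{lem:coarse}, \eqref{eq:rounding} and Hoeffding's inequality, the probability that $\bar C\ne C_s$ and $\ind_{\{J\le x\}}\ne\ind_{\{\bar C<C_s\}}$ is at most
\begin{equation*}
O(N^{-2})+c\,\E\big[e^{-N(\bar C-C_s)^2/c}\,\ind_{\{\bar C\ne C_s\}}\big]=O(N^{-1/2}).
\end{equation*}
Up to a null set, $\bar C=C_s$ only for the constant path $s$.
For this path, we use Proposition~\ref{prop:likelihood} with $K=0$ and the Berry-Esseen theorem.
Altogether,
\begin{equation*}
\Pr(J\le x)=\Pr(\bar C<C_s)+a_s\Phi\Big(\frac{x-NC_s}{\sqrt{NV_s}}\Big)+O(N^{-1/2}).
\end{equation*}
Let $\ln M=NC_s+O(\sqrt N)$.
By Proposition~\ref{prop:spectrum}(a) with $\lambda=N^{-1/2}$, the blind value of $\Pe^*$ is given by the right-hand side at $x=\ln M-\frac12\ln N$.
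The informed value is no larger.
It is at least $\Pr(\Ji\le x)-N^{-1/2}$, by \eqref{eq:converse} applied to each path, so it has the same expansion.
Solving for $\ln M$ as in Theorem~\ref{thm:size} completes the proof.
\end{IEEEproof}

When $C_{\mathcal S}>0$, the two results of this section determine $\ln M^*(N,\epsilon)$ to within $O(1)$ for all $\epsilon\in(0,1)$, apart from the at most $2\mathcal S$ values $\Pr(\bar C<C_s)$ and $\Pr(\bar C\le C_s)$.

\section{The Gilbert-Elliott Channel}

Consider two binary symmetric states with crossover probabilities $0<\varepsilon_1<\varepsilon_2\le1/2$, and let $Q_{12}=\mu$ and $Q_{21}=\xi$.
Every $R\in(C_2,C_1)$ is regular.
All paths with $\bar C=R$ spend the same time $\theta=(R-C_2)/(C_1-C_2)$ in state~$1$.
Hence $\bar V=\theta V_1+(1-\theta)V_2$, where $V_s=\varepsilon_s(1-\varepsilon_s)\ln^2\frac{1-\varepsilon_s}{\varepsilon_s}$.

For $B=\{S_0=i,S_N=j\}$, the function $f_B$ is a rescaling of the Bessel density in~\cite[Lem.~1]{HCP}.
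For the informed receiver, \eqref{eq:kappai} becomes
\begin{equation*}
\kappa_N(B)=\frac12\ln(2\pi eN\bar V)+\frac{C_i-C_j}2-\frac{V_1-V_2}{2(C_1-C_2)}-\frac{\bar Vf_B'(R)}{2f_B(R)} .
\end{equation*}

The logarithmic coefficient of the blind receiver also has a closed form.
Put $z=2\sqrt{\mu\xi\theta(1-\theta)}$.
If $i\ne j$, then \eqref{eq:psi} gives the value $K=2m+1$ a weight proportional to $(z/2)^{2m}/(m!)^2$, for $m\geq0$.
If $i=j$, it gives the value $K=2m+2$ a weight proportional to $(z/2)^{2m}/(m!\,(m+1)!)$.
Summing these series, we obtain
\begin{equation*}
\langle K\rangle_B=
\begin{cases}
1+zI_1(z)/I_0(z),&i\ne j,\\
zI_0(z)/I_1(z),&i=j,
\end{cases}
\end{equation*}
where $I_0$ and $I_1$ are modified Bessel functions.

As an example, take the parameters used in~\cite{HCP}, namely $\varepsilon_1=0.01$, $\varepsilon_2=0.1$, $\mu=4$ and $\xi=6$.
The non-lattice condition holds, because $\ln99/\ln9$ is irrational.
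At $\theta=1/2$, the two values of $\langle K\rangle_B$ are approximately $5.4$ and $5.5$.
State information is then worth about $5\ln N+O(1)$ nats per block.
These statements are asymptotic, and we make no claim about their accuracy at the short block lengths plotted in~\cite{HCP}.

\section{Conclusion}

For the additive-noise channels considered here and at regular rates, the probability of decoding failure in the rare-transition regime is an outage probability plus an explicit correction of order $(\ln N)/N$, with a remainder $O(1/N)$.
Random codes are optimal to this accuracy for every pair of boundary states.
Lack of state information at the receiver reduces the logarithm of the maximal code size by $(\bar K-\frac12)\ln N+O(1)$.

Several questions remain open.
Under the non-lattice condition, the constant term is exact for random codes, but a gap of $\gamma$ nats remains for optimal codes.
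Without that condition, the constant term has only been shown to be bounded.
Finally, the arguments rely on additive noise.
For other finite-state channels, the output alone may reveal some transitions, and the best input distribution may vary within a block.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:edgeworth}}
\label{app:edgeworth}

Fix a path in $\mathcal N\cap\mathcal G$.
Let $\Xi$ be the sum of $\imath_{S_n}(Z_n)-C_{S_n}$ over the slots outside the windows.
Then
\begin{equation*}
\Ji+\chi\sum_m\ln\Lambda_m=N\bar C+\Xi+D,
\end{equation*}
where $D$ depends on the noise only through the windows, and is therefore independent of $\Xi$.
The windows contain $\tO(1)$ slots, and all single-letter log-likelihood ratios are bounded.
Hence $|D|=\tO(1)$ surely.
By \eqref{eq:rounding} and \eqref{eq:truncate},
\begin{equation}\label{eq:meanD}
\E[D\mid\X]=D_0+\chi H+O(K\varrho^w).
\end{equation}
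The variance of $\Xi$ is $\varsigma^2=N\bar V+\tO(1)\ge N/c$, and its third moment is $m_3=N\bar T+\tO(1)$.
We claim that, uniformly in the path and in $u$,
\begin{equation}\label{eq:esseen}
\Big|\Pr(\Xi\le u\varsigma\mid\X)-\Phi(u)-\frac{m_3}{6\varsigma^3}(1-u^2)\phi(u)\Big|
\le\frac c{\sqrt N}\min\{\eta_N,(1+|u|)^{-3}\}.
\end{equation}

The inequality of Bikelis~\cite{Bikelis} states that independent centered variables $\xi_n$ with total variance $\varsigma^2$ satisfy
\begin{equation*}
\Big|\Pr\Big(\sum_n\xi_n\le u\varsigma\Big)-\Phi(u)\Big|\le\frac{c_0\sum_n\E|\xi_n|^3}{\varsigma^3(1+|u|)^3},
\end{equation*}
with an absolute constant $c_0$.
This gives \eqref{eq:esseen} with $\eta_N=1$.

Under the non-lattice condition, we follow Esseen's argument~\cite[Secs.~XVI.3--4]{Feller}.
Let $\varphi$ be the characteristic function of $\Xi/\varsigma$, and let $\varphi_1(t)=e^{-t^2/2}(1+m_3(\mathrm it)^3/(6\varsigma^3))$.
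For any fixed $L>0$, the smoothing inequality bounds the left-hand side of \eqref{eq:esseen} by
\begin{equation*}
\frac1\pi\int_{|t|\le L\varsigma}\frac{|\varphi(t)-\varphi_1(t)|}{|t|}\,dt+\frac c{L\varsigma}.
\end{equation*}
The summands of $\Xi$ are bounded.
Expanding $\ln\varphi$ therefore gives $|\varphi-\varphi_1|\le cN^{-1}(t^4+t^6)e^{-t^2/4}$ for $|t|\le L_0\varsigma$, where $L_0>0$ is a sufficiently small constant.

By Lemma~\ref{lem:slice}(b), some high state and some low state each supply at least $N/c$ summands.
The product of their two characteristic functions has modulus bounded away from one on $[L_0,L]$, by the non-lattice condition.
There are finitely many pairs of states.
Thus $\varphi$ is uniformly exponentially small in $N$ for $L_0\varsigma\le|t|\le L\varsigma$, and so is $\varphi_1$.
The bound is therefore $c/(L\sqrt N)+O(1/N)$.
Since $L$ is arbitrary, \eqref{eq:esseen} holds with $\eta_N\to0$.

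Given $D$, the event in the lemma is $\{\Xi\le u\varsigma\}$, with
\begin{equation*}
u=\frac{N(R-\bar C)+y'-D}{\varsigma}=U+\frac{y'-D}{\sqrt{N\bar V}}+\tO(1/N).
\end{equation*}
By \eqref{eq:esseen} and Taylor's formula at $U$, its probability is
\begin{equation*}
\Phi(U)+\frac{\phi(U)}{\sqrt{N\bar V}}\Big(y'-D+\frac{\bar T}{6\bar V}(1-U^2)\Big)
\end{equation*}
plus a term that is small, uniformly in $D$ and $y'$.
Averaging over $D$ and using \eqref{eq:meanD} proves the lemma.

\subsection{Proof of Lemma~\ref{lem:average}}
\label{app:average}

We evaluate $\E[(\Psi-\ind_{\{\bar C\le R\}})\ind_B]$.
The paths outside $\mathcal N$ contribute $O(N^{-2})$.
Within $\mathcal N$, we substitute $r=R+x/\sqrt N$, where $|x|\le\ln N$.
Since $|U|\ge|x|/c$, the term $\Delta$ contributes at most
\begin{equation*}
\frac cN\int_{\mathbb R}\min\{\eta_N,(1+|x|)^{-3}\}\,dx=O\big(\eta_N^{2/3}/N\big).
\end{equation*}
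By Lemma~\ref{lem:slice}(c), the last term of \eqref{eq:inside} contributes $\tO(N^{-11/10})$.
The first two terms of \eqref{eq:inside} are bounded by $c(K+1)$ on all of $\mathcal N$.
By Lemma~\ref{lem:slice}(c) again, we may use them in place of $\Psi$ on $\mathcal N\setminus\mathcal G$, at a cost of $\tO(N^{-3/2})$.

It remains to integrate these two terms over the strip.
Fix a shape $\omega$.
Let $\psi_0,\psi_1$ be the values of $\psi,\partial_r\psi$ at $r=R$, and let $V,V'$ be those of $\bar V,\partial_r\bar V$.
Let $g$ be the centered normal density with variance $V$.
Since $U=-x/\sqrt{\bar V}$, Lemma~\ref{lem:slice} and Taylor's formula give
\begin{align*}
\Phi(U)&=\Phi\big(-x/\sqrt V\big)+\frac{x^2V'}{2V\sqrt N}\,g(x)+\tO(1/N),\\
\psi&=\psi_0+\frac{x\psi_1}{\sqrt N}+(K+1)^2\,\tO(1/N).
\end{align*}
The function $\Phi(-x/\sqrt V)-\ind_{\{x\le0\}}$ is odd away from zero, and its integral against $x\,dx$ is $V/2$.
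The Gaussian tails beyond $|x|=\ln N$ are smaller than every power of $1/N$.
Hence
\begin{equation}\label{eq:first}
\int\big(\Phi(U)-\ind_{\{r\le R\}}\big)\psi\,dr
=\frac{\psi_1V+\psi_0V'}{2N}+(K+1)^2\,\tO(N^{-3/2}).
\end{equation}

In the second term, we replace $\psi$, $\bar V$, $A_N$ and $\tilde A$ by their values at $R$.
Because $\int(1-x^2/V)g(x)\,dx=0$, this gives
\begin{equation}\label{eq:second}
\begin{split}
&\int\frac{\phi(U)}{\sqrt{N\bar V}}\big(A_N+\tilde A(1-U^2)-D_0\big)\psi\,dr\\
&\qquad=\frac{\psi_0}N\Big(A_N(\omega,R)-\int_{|x|\le\ln N}D_0\,g(x)\,dx\Big)+(K+1)^3\,\tO(N^{-3/2}).
\end{split}
\end{equation}
Now $N\tau_m=N\tau_m(\omega,R)+\sqrt N\,x\,\partial_r\tau_m$, and $\partial_r\tau_m\ne0$ for almost every $\omega$.
A normal variable whose variance tends to infinity becomes uniform modulo one, whatever its mean.
Thus the average of $\lceil N\tau_m\rceil-N\tau_m$ under $g$ tends to $1/2$.
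The sum in \eqref{eq:rounding} then telescopes, and
\begin{equation*}
\int_{|x|\le\ln N}D_0\,g(x)\,dx\longrightarrow\tfrac12(C_{\sigma_0}-C_{\sigma_K}).
\end{equation*}
This integral is bounded by $cK$, so dominated convergence applies under $\nu$.
It does not depend on $\Psi$, which preserves the asserted uniformity.

Finally, we integrate \eqref{eq:first} and \eqref{eq:second} over $\omega\in B$.
The first gives $v_B'(R)/(2N)+o(1/N)$.
The second gives
\begin{equation*}
\frac{f_B(R)}N\Big\langle A_N-\tfrac12(C_{\sigma_0}-C_{\sigma_K})\Big\rangle_B+o(1/N).
\end{equation*}
In view of \eqref{eq:zeta}, this proves \eqref{eq:average}.
If \eqref{eq:inside} is only a lower bound on $\Psi$, the same computation gives the corresponding lower bound on $\E[\Psi\ind_B]$.

\end{document}
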